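# Early Stage Convergence of Mildly Parameterized ReLU Networks on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Ma (2022) proved that gradient descent lowers the quadratic loss of a narrow two-layer ReLU network by $\Omega(1)$ in $\Theta(1/\eta)$ iterations, provided that the data are orthogonally separable and satisfy a further covering condition. We replace both assumptions by a condition that is necessary and sufficient. Let $\rho$ be the largest correlation between the labels and one unit-norm ReLU neuron. If $\rho=\Omega(1)$, then GD and SGD with any batch size lower the loss by $\Omega(1)$ in $\Theta(1/\eta)$ iterations, at a width independent of the sample size and the dimension. If $\rho=o(1)$, they do not. The result holds for small initialization and a learning rate below the initialization scale, and it covers the quadratic, logistic and softmax cross-entropy losses. A ten-point example shows that a restriction on the learning rate is necessary. For initialization far below the learning rate, we prove early stage convergence under an average separation condition, or under a gap between the class means if the first step is longer than the others.

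## 1 Introduction

The training loss of a neural network usually drops quickly at first, even when the network is too narrow for kernel theory to apply. Wang and Ma [1] proved this *early stage convergence* for two-layer ReLU networks of width $\Omega(\log(n/\delta))$ with a very small first layer. Their theorem for binary classification requires $y_iy_jx_i^\top x_j\ge0$ for every pair of samples, together with a covering condition whose relaxation they leave open. One mislabeled sample can violate the first requirement. Their multi-class theorem needs much less from the data, but it concerns losses that see only the logit of the correct class. Such losses can be lowered by raising all logits together, which is impossible for softmax cross-entropy.

This leaves two questions.

> *1. On which datasets does early stage convergence occur?*
>
> *2. How does the answer depend on the initialization scale and the learning rate?*

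Our answers are as follows.

**Main Theorem 1** (Informal statement of Theorems 4.3 and 4.4). *Consider any dataset in the unit ball and any smooth convex loss. Train both layers by GD or SGD from small initialization, with a constant learning rate $\eta$ that is small relative to the initialization scale. If $\rho=\Omega(1)$, then at width $O(\log(1/\delta))$ the loss drops by $\Omega(\rho^4)$ in $\Theta(\rho^{-3}/\eta)$ iterations. Conversely, for $T\le 1/(8\rho)$, the drop in $T/\eta$ iterations is at most $O(\rho^2T)+o(1)$.*

**Main Theorem 2** (Informal statement of Theorem 4.1, Proposition 4.2 and Theorem 4.5). *Suppose the initialization is far below the learning rate, as in [1]. A constant learning rate succeeds if orthogonal separability holds approximately on average. It can fail at every width even when the class means differ. If the first step is sufficiently longer than the later ones, a constant gap between the class means is enough.*

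The main difficulty is that the activation patterns need not settle. In [1] they are fixed after one step, so the loss is smooth along the trajectory. On general data a neuron may cross activation boundaries at every iteration. We partition the samples by the scale of their preactivations, and use this to show that a neuron that starts out correlated with the labels stays correlated until the loss has dropped.

## 2 Related Work

Narrow networks have been analyzed on many structured datasets. These include orthogonally separable data [2, 3, 4], orthogonal or weakly interacting inputs [5, 6, 7], inputs correlated with a teacher neuron [8], XOR data [9] and linear targets [10]. These works often reach stronger conclusions than ours, under their data assumptions. Polylogarithmic width also suffices under a margin condition in the lazy regime [11]. In our regime the first layer moves much farther than its initial preactivation scale.

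The closest results for general data concern gradient flow. Maennel, Bousquet and Gelly [12] observed that small neurons rotate so as to increase their correlation with the labels. Boursier and Flammarion [13] and Kumar and Haupt [14] proved versions of this statement. Their general theorems describe the phase in which the output is still near zero, with constants that depend on the dataset. The later escape from the origin is studied in [15, 16] under smoothness assumptions that exclude ReLU. We take the normalized correlation from this line of work. Our contribution is a decrease of the loss for the discrete algorithms that is uniform over datasets.

For nonsmooth objectives, the subgradient method has asymptotic guarantees [17, 18] and rates that depend on a stratification of the objective [19]. We need an estimate that does not depend on the arrangement of the activation boundaries. Its proof uses the classical idea that a Lipschitz curve is nearly affine at most scales [20]. We also use approximate balance between the layers [21]. Taking a long first step is an established device in feature learning [22, 23].

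## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm and $z_\pm=\max\{\pm z,0\}$. Averages over the $n$ samples and the $m$ neurons are $\operatorname{avg}_i$ and $\operatorname{avg}_k$. In formal statements, $O,\Omega,\Theta,\lesssim$ hide absolute constants only. Throughout, $\delta\in(0,1/3]$.

### 3.2 Problem settings

The inputs $x_1,\dots,x_n\in\mathbb R^d$ satisfy $\|x_i\|\le1$ and are otherwise arbitrary. The model and the empirical risk are
$$f(x;\theta)=\sum_{k=1}^m a_k\sigma(b_k^\top x)\in\mathbb R^C,\qquad \mathcal L(\theta)=\operatorname{avg}_i\ell_i(f(x_i;\theta)),$$
where $\sigma(z)=z_+$ and $\sigma'(0)=0$. Biases can be included through a constant input coordinate.

**Assumption 3.1.** Each $\ell_i$ is nonnegative and convex with a $1$-Lipschitz gradient, and $r_i^0:=-\nabla\ell_i(0)$ has norm at most $1$.

This covers the quadratic loss with $\|y_i\|\le1$, for which $r_i^0=y_i$, as well as the logistic and softmax cross-entropy losses. Put $\mathcal L^0=\operatorname{avg}_i\ell_i(0)$.

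We initialize independently, with $\kappa>0$:
$$\sqrt m\,a_k(0)\sim\mathbb U(\mathbb S^{C-1}),\qquad b_k(0)\sim\mathcal N\Big(0,\frac{\kappa^2}{md}I_d\Big),\qquad \bar\kappa:=\frac{\kappa}{\sqrt d}.$$
For $C=1$ this is the initialization of [1]. Set $A_k=\sqrt m\,a_k$, $W_k=\sqrt m\,b_k$ and $r_i=-\nabla\ell_i(f(x_i;\theta))$. Then $f(x)=\operatorname{avg}_kA_k\sigma(W_k^\top x)$, and one iteration is the simultaneous update
$$A_k\leftarrow A_k+\eta_t\operatorname*{avg}_{i\in\mathcal B_t}r_i\,\sigma(W_k^\top x_i),\qquad W_k\leftarrow W_k+\eta_t\operatorname*{avg}_{i\in\mathcal B_t}(r_i^\top A_k)\,\mathbb I\{W_k^\top x_i>0\}\,x_i. \tag{1}$$
For GD, $\mathcal B_t=[n]$. For SGD, $\mathcal B_t$ consists of fresh independent uniform indices.

We use two statistics of the data:
$$\rho=\max_{\|w\|=1}\big\|\operatorname{avg}_i r_i^0\,\sigma(w^\top x_i)\big\|,\qquad \mu=\big\|\operatorname{avg}_i x_i(r_i^0)^\top\big\|.$$
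Both are at most $1$, and $\mu\le2\rho$ because $z=\sigma(z)-\sigma(-z)$. For balanced binary labels and quadratic loss, $2\mu$ is the distance between the class means.

## 4 Early Stage Convergence

Section 4.1 keeps the algorithm of [1] unchanged. Section 4.2 contains the main results, and Section 4.3 discusses them.

### 4.1 Binary classification with quadratic loss

Let $C=1$, $y_i=\pm1$ and $\ell_i(z)=\frac12(z-y_i)^2$. Define
$$\gamma=\frac1{n^2}\sum_{i,j:\,y_i=y_j}(x_i^\top x_j)_+,\qquad \nu=\frac1{n^2}\sum_{i,j}(y_iy_jx_i^\top x_j)_-.$$

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Suppose $\nu\le c\gamma$, $m\ge c^{-1}\log(1/\delta)$ and $\bar\kappa\le c\gamma/\sqrt{\log(nm/\delta)}$. Run GD with $\eta_t=\eta\le0.01$. With probability at least $1-\delta$,*
$$\mathcal L(\theta(t))\le\mathcal L(\theta(0))-\Omega(\gamma)\qquad\text{at }t=\lfloor1/(10\eta)\rfloor.$$

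For orthogonally separable data, $\nu=0$ and $\gamma$ is the quantity $\gamma_2$ that [1] takes to be $\Theta(1)$. Up to absolute constants, we therefore recover [1, Theorem 4.2], without its covering condition and without $\log n$ in the width. In this regime some condition on the data beyond $\mu=\Omega(1)$ is unavoidable.

**Proposition 4.2.** *There are an absolute constant $c>0$ and a balanced dataset of ten points in $\mathbb R^2$, with $\mu=1/200$, such that the following holds for every $m$. Run GD with $\eta_t=\eta\le c$ and $\kappa\le c\eta/\sqrt{\log(m/\delta)}$. With probability at least $1-\delta$, every neuron is inactive on every sample from iteration $47$ on, and $|\mathcal L(\theta(t))-\frac12|=O(\eta)$ for all $t$.*

### 4.2 Arbitrary data with general loss

We now assume only Assumption 3.1. For $T\ge2$ let
$$K(T)=\exp\big((T(1+\mathcal L^0))^{c_*}\big)+\log^{24}(m/\delta),$$
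where $c_*$ is a sufficiently large absolute constant. This threshold does not depend on $n$ or $d$.

**Theorem 4.3** (Sufficiency). *Let $0<\lambda\le\rho/(4\sqrt C)$. There are $T=\Theta(\lambda^{-3})$ and $m_0=\exp(O(\lambda^{-2}))$ with the following property. Suppose $m\ge m_0\log(1/\delta)$, $K\ge K(T)$ and*
$$K\eta\le\bar\kappa\le\frac1{K\log(nm/\delta)}.$$
*Run GD, or SGD with any batch size, with $\eta_t=\eta$. With probability at least $1-\delta$,*
$$\mathcal L(\theta(t))\le\mathcal L(\theta(0))-\Omega(\lambda^4)\qquad\text{for all }T/\eta\le t\le2T/\eta.$$

**Theorem 4.4** (Necessity). *Let $m$ be arbitrary, $T\ge2$, $\rho T\le1/8$ and $K\ge K(T)$. Suppose $\eta_t=\eta\le K^{-2}$ and $\bar\kappa\le1/(K\log(nm/\delta))$. With probability at least $1-\delta$, GD or SGD satisfies*
$$\mathcal L(\theta(t))\ge\mathcal L(\theta(0))-O(\rho^2T+K^{-1/8})\qquad\text{for all }t\le T/\eta.$$

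The next theorem allows arbitrarily small initialization, and its width does not depend on the data at all.

**Theorem 4.5** (A longer first step). *Let $0<\lambda\le\mu^2/(32C)$. There are an absolute constant $c>0$ and $T=\Theta(\lambda^{-1}\log(1/\lambda))$ with the following property. Suppose $m\ge c^{-1}\log(1/\delta)$, $K\ge K(T)$ and*
$$\eta_0\le\frac1K,\qquad \eta_t=\eta\le\frac{\lambda\eta_0}K\ \ (t\ge1),\qquad \bar\kappa\le\frac{c\lambda^2\eta_0}{\sqrt{\log(nm/\delta)}}.$$
*Run GD, or SGD with a first batch of size at least $c^{-1}\lambda^{-2}\log(m/\delta)$ and later batches of any size. With probability at least $1-\delta$,*
$$\mathcal L(\theta(t+1))\le\mathcal L(\theta(0))-\Omega\big(\lambda^2/\log(1/\lambda)\big)\qquad\text{for all }T/\eta\le t\le2T/\eta.$$

### 4.3 Discussion

Consider a family of datasets with $C$ and $\mathcal L^0$ bounded. If $\rho$ is bounded below, Theorem 4.3 gives one width, one horizon and one positive loss decrease for the whole family. If $\rho\to0$, Theorem 4.4 shows that the decrease over any fixed horizon vanishes as $K\to\infty$. In this sense $\rho=\Omega(1)$ characterizes early stage convergence.

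The condition needs no separability. Flipping a fraction $\epsilon$ of binary labels changes $\rho$ by at most $2\epsilon$. The XOR dataset $\{\pm e_1,\pm e_2\}$ with quadratic loss has $\rho\ge1/4$, although $\mu=0$.

This generality has a price. The threshold $K(T)$, and the width in Theorem 4.3, are exponential in a power of $1/\lambda$. The learning rate in that theorem must also shrink like $1/\log n$. Theorem 4.1 has none of these costs.

## 5 Proof Sketch and Techniques

### 5.1 Main techniques in the proof of Theorem 4.3

**Aligned neurons.** In high dimension, no initial weight vector is close to the maximizer $w^*$ in the definition of $\rho$. However, the component orthogonal to $w^*$ adds only $O(\bar\kappa)$ to a typical preactivation. We treat that component as a fixed offset. A fraction $\exp(-O(\lambda^{-2}))$ of the neurons have a component along $w^*$ that dominates the offset. We call them aligned.

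**Partition by scale.** Consider a window of iterations. Samples with large preactivations keep their activation. Samples with very small preactivations at both ends contribute little error, however often they switch in between. The remaining samples are ambiguous, and a given preactivation is ambiguous for only one of a geometric sequence of window lengths. This yields an ascent inequality over $L$ steps with error $O((\log L)^{-3/2})$ per step (Lemma B.1). An exponent above $1$ is needed, since we must sum the errors over arbitrarily many doublings of a neuron's norm.

### 5.2 Proof outline of Theorems 4.3–4.5

Suppose the loss has not dropped. An energy inequality then bounds both the first-layer norm and the accumulated change of the residuals (Lemma B.2). Since the residuals change little, aligned neurons stay aligned and grow (Lemma B.5). Their growth contradicts the norm bound, so the loss must drop. Lemma B.4 shows that it does not rebound.

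Theorem 4.4 follows from the energy inequality alone. In Theorem 4.5, the first step itself aligns a constant fraction of the neurons.

## 6 Conclusion and Future Work

For small initialization and a smaller learning rate, early stage convergence occurs exactly when one ReLU neuron correlates with the labels. We do not know whether the decrease $\rho^4$ can be raised to $\rho^2$, or whether the exponential thresholds are necessary. We make no claim of global convergence, which can fail on general data from small initialization [13].

## A Proof details of Theorem 4.1 and Proposition 4.2

Let $\zeta=\max_{k,i}|W_k(0)^\top x_i|$. By the Gaussian tail bound, $\zeta\lesssim\bar\kappa\sqrt{\log(nm/\delta)}$ with probability at least $1-\delta/8$. We work on this event.

### A.1 Proof of Theorem 4.1

For small $c$ we have $\zeta\le0.01$. An induction using (1) shows that, while $\eta t\le0.1$,
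$$|W_k^\top x_i|\le0.15,\qquad |A_k-A_k(0)|\le0.1,\qquad |f(x_i)|\le1/4.$$
Hence $r_j=y_jq_j$ with $q_j\in[\frac34,\frac54]$. Put $H_{ij}=y_iy_jx_i^\top x_j$ and $\nu_i=\operatorname{avg}_j(H_{ij})_-$. For a fixed neuron, one step changes $z_i=W^\top x_i$ by
$$\eta\,Ay_i\operatorname{avg}_j q_j\,\mathbb I\{z_j>0\}H_{ij}. \tag{2}$$

Let $F_+$ and $F_-$ be the sums of $|A_k|\sigma(W_k^\top x_i)/(mn)$ at the final iteration, over the pairs with $A_ky_i>0$ and $A_ky_i<0$ respectively. If $Ay_i<0$, then (2) gives $z_i\le\zeta+\nu_i$. Thus $F_-\lesssim\zeta+\nu$.

To bound $F_+$, let $S_0=\{i:A(0)y_i>0,\ z_i(0)>0\}$ and $X=n^{-2}\sum_{i,j\in S_0}(H_{ij})_+$. Two samples with equal labels and positive inner product both lie in $S_0$ with probability at least $1/8$. So $\mathbb EX\ge\gamma/8$. Since $0\le X\le\gamma$, we get $\mathbb P(X\ge\gamma/16)\ge1/16$. By the Chernoff bound, at least $m/32$ neurons satisfy $X\ge\gamma/16$, with probability at least $1-\delta/2$.

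For such a neuron, choose $S\subseteq S_0$ to maximize
$$\frac1{2n^2}\sum_{i,j\in S}(H_{ij})_+-\frac2n\sum_{i\in S}\nu_i.$$
The maximum is at least $\gamma/32-2\nu\ge\gamma/64$. With $d_i=\frac1n\sum_{j\in S}(H_{ij})_+$, this gives $\frac1n\sum_{i\in S}d_i\ge\gamma/32$. Removing a point cannot increase the objective, so $d_i\ge2\nu_i$ for each $i\in S$.

As long as all of $S$ is active, (2) is at least $\eta|A|(\frac34d_i-\frac54\nu_i)\ge\eta|A|d_i/8$ for $i\in S$. Therefore $S$ stays active, and $z_i\gtrsim d_i$ at the final iteration. It follows that $F_+\gtrsim\gamma$. Finally,
$$\tfrac12-\mathcal L(\theta(t))\ge\operatorname{avg}_i\big(y_if(x_i)-\tfrac18|f(x_i)|\big)\ge\tfrac78F_+-\tfrac98F_-,$$
and $|\mathcal L(\theta(0))-\frac12|\le2\zeta$. Since $\zeta+\nu\lesssim c\gamma$, the theorem follows for small $c$. ∎

### A.2 Proof of Proposition 4.2

Take $x=\frac12(1,z/20)$ with the following values.

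| $z$ | $-5$ | $-4$ | $-1$ | $1$ | $4$ | $5$ |
|---|---|---|---|---|---|---|
| label | $+$ | $-$ | $+$ | $-$ | $+$ | $-$ |
| multiplicity | 1 | 2 | 2 | 2 | 2 | 1 |

Then $\sum y_i=0$ and $\sum y_iz_i=2$, so $\mu=1/200$. The initial active set of a neuron is a prefix or a suffix of the table. If it is empty, the neuron never moves.

For the other neurons, first consider an idealized recursion. It keeps $r_i=y_i$ and $A=A(0)$, and uses $W(0)$ only to select the first active set. By the symmetry $(z,y)\mapsto(-z,-y)$ we may take $A=1$. The preactivation at $z$ is then $\frac{\eta}{16000}(400\beta+jz)$, where each step adds $(\sum y_i,\sum y_iz_i)$, summed over the active set, to $(\beta,j)$. The possible increments are:

- proper prefixes, by increasing length: $(1,-5),(-1,3),(1,1),(-1,-1),(1,7)$;
- proper suffixes, by increasing length: $(-1,-5),(1,3),(-1,1),(1,-1),(-1,7)$;
- the full set: $(0,2)$.

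After one step the state is one of these pairs. Those with $\beta=-1$ are inactive on all samples. The state $(0,2)$ is active on $\{1,4,5\}$ and moves to the inactive state $(-1,3)$.

A state $(1,j)$ has odd $j\ge-5$. It is active on all samples until it reaches $(1,81)$, which takes at most 43 steps. It then follows
$$(1,81)\to(0,88)\to(-1,89)\to(-2,84),$$
with active sets $\{z\ge-4\}$, $\{z\ge1\}$ and $\{5\}$. The last state is inactive on all samples.

Every idealized preactivation in iterations $1,\dots,47$ has magnitude at least $\eta/16000$. In the true recursion, during these iterations, $|r_i-y_i|=O(\eta+\zeta)$ and $|A-A(0)|=O(\eta(\eta+\zeta))$. As long as the active sets agree, the true and idealized preactivations differ by at most $\zeta+O(\eta(\eta+\zeta))$. This is below $\eta/16000$ for small $c$, so by induction the active sets always agree. Hence $f=O(\eta)$ on the data up to iteration 47, and $f=0$ on the data from then on. ∎

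## B Proof details of Theorem 4.3

### B.1 Preparation

Write $W_k=O_k+V_k$, where $O_k$ is fixed and all updates are added to $V_k$. For a single neuron we drop the index $k$ and set
$$o_i=O^\top x_i,\qquad \bar o=(\operatorname{avg}_io_i^2)^{1/2},\qquad \alpha=\|A\|,\qquad R=\|V\|.$$
When $R>0$, we also set
$$\omega=\frac{\bar o}R,\qquad \psi(A,V)=\frac1{\alpha R}\operatorname{avg}_i(A^\top r_i^0)\,\sigma(V^\top x_i+o_i).$$
For the whole network, let
$$N_t=\operatorname{avg}_k\|V_k(t)\|^2,\qquad D_t=\mathcal L^0-\mathcal L(\theta(t)),\qquad \xi_t^2=\operatorname{avg}_i\|r_i(t)-r_i^0\|^2.$$

Call a state *$s$-small* if $|\alpha-1|$, $R$ and all $|o_i|$ are at most $\sqrt s$ for every neuron.

**Standing hypotheses.** The initial state is $s$-small, the learning rate is a constant $\eta$, and
$$T\ge2,\qquad K\ge K(T),\qquad K\eta\le s\le1/K.$$
Put $M=20T(1+\mathcal L^0)$. The constant $c_*$ is chosen last, so $\log K$ exceeds every fixed power of $M$ that appears below.

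**Blocks.** Let $j_0=\lceil K^{1/4}\rceil$. Split the iterations into consecutive blocks of lengths $j_0,j_0+1,\dots$. Block $j$ is the block of length $j$. It has duration $h_j=\eta j$ and starts at time $T_j=\sum_{j_0\le l<j}h_l$. We use only blocks with $T_j\le2T$. Since $s+T_j\ge\eta j^2/4$,
$$h_j\le\frac{4(s+T_j)}j\le\frac Mj. \tag{3}$$
In block $j$, the symbol $\varepsilon$ or $\varepsilon_j$ denotes a bound of the form $M^{O(1)}(\log j)^{-3/2}$. The exponent of $M$ may increase from line to line, and it does not depend on $c_*$.

### B.2 Partition of the samples by scale

**Lemma B.1.** *Let $G(v)=\sum_i\beta_i\sigma(v^\top x_i+o_i)$, where $\sum_i|\beta_i|\le1$, $\|x_i\|\le1$ and $o_i\in\mathbb R$. Let $L$ exceed an absolute constant. Suppose that*
$$v_{t+1}=v_t+\sum_i\beta_i\chi_{t,i}x_i\qquad(0\le t<L),$$
*where $\chi_{t,i}\in[0,1]$. Write $z_{t,i}=v_t^\top x_i+o_i$, and suppose $\chi_{t,i}=\mathbb I\{z_{t,i}>0\}$ whenever $|z_{t,i}|>L^{3/4}$. Then*
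$$G(v_L)-G(v_0)\ge\frac{\|v_L-v_0\|^2}L-O\big(L(\log L)^{-3/2}\big).$$

*Proof.* The function $G$ is $1$-Lipschitz, and each step has length at most $1$. Let $Q=\lceil\log^2L\rceil$ and $L_j=\lceil L^{3/4}\rceil Q^j$. Let $J$ be the largest index with $L_J\le L/Q$. Then $J=\Theta(\log L/\log\log L)$.

Set $L'=L_J(\lfloor L/L_J\rfloor-1)\ge L-2L/Q$. For a shift $a\in\{0,\dots,L_J-1\}$ and each $0\le j\le J$, divide $[a,a+L']$ into level-$j$ cells of length $L_j$. These partitions are nested. For a cell $I=[t,t']$, let $g_I=(v_{t'}-v_t)/L_j$. Let $E_j$ be the average of $\|g_I\|^2$ over level $j$.

For a cell $I$ of level $j\ge1$, let $d_I^2$ be the average of $\|g_{I'}-g_I\|^2$ over its children $I'$. Since $g_I$ is the mean of the $g_{I'}$,
$$\operatorname{avg}_Id_I^2=E_{j-1}-E_j. \tag{4}$$

**Step I. The error in one cell.** Let $\bar\chi_i$ be the mean of $\chi_{u,i}$ over $t\le u<t'$, and set
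$$e_{I,i}=\sigma(z_{t',i})-\sigma(z_{t,i})-\bar\chi_i(z_{t',i}-z_{t,i}).$$
Since $g_I=\sum_i\beta_i\bar\chi_ix_i$,
$$G(v_{t'})-G(v_t)=L_j\|g_I\|^2+\sum_i\beta_ie_{I,i}. \tag{5}$$

Call $i$ *ambiguous* for $I$ if $|z_{t,i}|$ or $|z_{t',i}|$ lies in $(2L_{j-1},2L_j]$. If $i$ is not ambiguous, there are two cases.

- One endpoint has magnitude above $2L_j$. Then the preactivation keeps its sign and has magnitude above $L^{3/4}$ throughout $I$, so $e_{I,i}=0$.
- Both endpoints have magnitude at most $2L_{j-1}$. Then $|e_{I,i}|\le|z_{t',i}-z_{t,i}|\le4L_{j-1}$.

For any $i$, let $l_u$ be the linear interpolation of $z_{u,i}$ between the endpoints of $I$, and let $q\in[-1,1]$ be its slope. The path $v_u$ stays within $b=L_jd_I+2L_{j-1}$ of its own linear interpolation, so $|z_{u,i}-l_u|\le b$. Write
$$e_{I,i}=\sum_{t\le u<t'}\big(\sigma(l_{u+1})-\sigma(l_u)-\chi_{u,i}q\big).$$
Each term has magnitude at most $|q|$, and it vanishes if $|l_u|>b+L^{3/4}+1$. For $q\ne0$, at most $2(b+L^{3/4}+1)/|q|+1$ terms remain. Thus $|e_{I,i}|\le2L_jd_I+9L_{j-1}$. Combining the cases gives
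$$|e_{I,i}|/L_j\le9/Q+2d_I\,\mathbb I\{i\text{ is ambiguous for }I\}. \tag{6}$$

**Step II. Choice of the shift.** Let $\pi_I\le1$ be the sum of $|\beta_i|$ over the samples ambiguous for $I$. Let $\Pi_j$ be the average of $\pi_I$ over level $j$. For a uniformly random shift, a fixed time is a level-$j$ endpoint with probability at most $1/L_j$. Hence
$$\mathbb E\,\Pi_j\le\frac2{L'}\sum_{t=0}^L\sum_i|\beta_i|\,\mathbb I\{2L_{j-1}<|z_{t,i}|\le2L_j\}.$$
These ranges are disjoint for different $j$. We can therefore fix a shift with $\sum_{j=1}^J\Pi_j\le2(L+1)/L'\le3$.

**Step III. Comparison of scales.** Put
$$X_j=E_j-\frac{G(v_{a+L'})-G(v_a)}{L'}-\frac9Q.$$
This sequence is nonincreasing, and $X_0\le2$. By (4)–(6) and the Cauchy–Schwarz inequality,
$$X_j\le2\sqrt{(X_{j-1}-X_j)\Pi_j}.$$

Suppose $X_J>0$. At least $J/2$ indices satisfy $\Pi_j\le6/J$, and for each of them $X_{j-1}\ge X_j(1+JX_J/24)$. Thus $2\ge X_J(1+JX_J/24)^{J/2}$. For large $J$ this forces
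$$X_J\le\frac{240\log J}{J^2}\lesssim(\log L)^{-3/2}.$$
The same upper bound is trivial if $X_J\le0$.

Finally, $L'E_J\ge\|v_{a+L'}-v_a\|^2/L$ by convexity. Restoring the at most $2L/Q$ omitted steps changes this quantity and the increment of $G$ by $O(L/Q)$. ∎

### B.3 Estimate of parameters

**Lemma B.2.** *Under the standing hypotheses, the following hold with probability at least $1-\delta/2$, for all $t\le3T/\eta$.*

*(a) $N_t\le6T\mathcal L^0+1$, and $|\alpha^2-R^2-1|\le\frac12$ for every neuron.*

*(b) $N_t+\eta\sum_{u<t}\xi_u^2\le2\eta\sum_{u<t}D_u+K^{-1/4}$.*

*(c) For every neuron and block $j$, the partial sums within the block of the differences between the minibatch and full-batch updates have norm $O(\eta M\alpha j^{2/3})$. Here $\alpha$ is taken at the start of the block.*

Part (a) implies
$$\max\{R,2^{-1/2}\}\le\alpha\le R+2,\qquad \|f(x_i)\|\le2\operatorname{avg}_k\alpha_k^2\le2N_t+3. \tag{7}$$
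In particular, $\|f(x_i)\|$, $\|r_i\|$ and $\operatorname{avg}_k\alpha_k^2$ are at most $M$.

*Proof.* Stop the process at the first iteration at which (a) fails. We show that (a) and (b) hold up to and including the stopping time, which therefore cannot occur within the horizon.

Before stopping, a step moves each of $A$ and $V$ by at most $2\eta M\alpha$. Hence $\alpha\le2\exp(6MT)$. Write $\chi_i=\mathbb I\{W^\top x_i>0\}$. By (1), the first-order change in $\alpha^2-R^2$ is $2\eta\operatorname{avg}_{i\in\mathcal B_t}(r_i^\top A)\chi_io_i$, and the second-order change is $O(\eta^2M^2\alpha^2)$. Summing gives
$$|\alpha^2-R^2-1|\le M^{O(1)}\exp(12MT)K^{-1/2}\le\tfrac12.$$

The same expansion gives
$$N_{u+1}\le N_u+2\eta\operatorname*{avg}_{i\in\mathcal B_u}r_i^\top f(x_i)+\eta M^{O(1)}(\sqrt s+\eta).$$
Replacing the batch averages by full averages leaves a stopped martingale with increments $O(\eta M^2)$. By Lemma D.1 and $\eta\le K^{-2}$, it stays below $K^{-1/2}$ with probability at least $1-\delta/4$. Lemma D.2 gives $\operatorname{avg}_ir_i^\top f(x_i)\le D_u-\xi_u^2/2$. Summing proves (b). Since $D_u\le\mathcal L^0$, the bound on $N_t$ in (a) follows.

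For (c), note from (3) that $\alpha$ at most doubles within a block. The stopped noise increments are thus $O(\eta M\alpha)$. Apply Lemma D.1 conditionally on the start of the block. The failure probability for one neuron and block $j$ is at most $2\exp(-j^{1/3}/2)$. The sum over all neurons and all $j\ge j_0$ is at most $\delta/4$, by the definition of $K(T)$. ∎

From now on we work on the event of Lemma B.2.

### B.4 Dynamics within a block

Fix block $j$ and write $h=h_j$. Unprimed quantities refer to its start and primed quantities to its end. Freeze the residuals at the start of the block and define
$$\phi(A,V)=\operatorname{avg}_i(r_i^\top A)\,\sigma(V^\top x_i+o_i).$$

**Lemma B.3.** *For every neuron, $\|A'-A\|+\|V'-V\|\lesssim Mh\alpha$, and*
$$\phi(A,V')-\phi(A,V)\ge\|V'-V\|^2/h-h\alpha^2\varepsilon, \tag{8}$$
$$|V^\top(V'-V)-h\phi(A,V)|\le h\alpha(1+\xi)\bar o+h\alpha R\varepsilon+M^{O(1)}h^2\alpha^2, \tag{9}$$
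$$\|A'-A-h\nabla_A\phi(A,V)\|\le h\alpha\varepsilon. \tag{10}$$

*Proof.* By (1) and (7), $A$ and $V$ move by $O(Mh\alpha)$ within the block. Consequently all outputs and residuals move by $O(M^2h)$. Together with Lemma B.2(c), this gives (10).

Let $V_u$ and $\chi_{u,i}$ be the weight and the activations after $u$ steps of the block. Define
$$g_u=\operatorname{avg}_i(r_i^\top A)\chi_{u,i}x_i,\qquad \widetilde V_u=V+\eta\sum_{l<u}g_l,$$
with $r_i$ and $A$ frozen. By Lemma B.2(c) and $jh\le M$,
$$\|V_u-\widetilde V_u\|\le O(\eta M\alpha j^{2/3})+\eta jM^{O(1)}h\alpha\le\eta M\alpha j^{3/4}. \tag{11}$$

Lemma B.1 therefore applies with $L=j$, $v_u=\widetilde V_u/(\eta M\alpha)$, weights $\beta_i=r_i^\top A/(nM\alpha)$ and offsets $o_i/(\eta M\alpha)$. It gives (8) with $\widetilde V_j$ in place of $V'$. By (11), replacing $\widetilde V_j$ by $V'$ costs $O(hM^2\alpha^2j^{-1/4})$.

For (9), observe that
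$$V_u^\top g_u=\phi(A,V_u)-\operatorname{avg}_i(r_i^\top A)\chi_{u,i}o_i.$$
The last term has magnitude at most $\alpha(1+\xi)\bar o$ by Cauchy–Schwarz. Replacing $V_u$ by $V$ on both sides costs $O(M^2h\alpha^2)$. Multiply by $\eta$, sum over $u$ and use (11). ∎

**Lemma B.4** (No rebound). *For $t\le t'\le2T/\eta$,*
$$\mathcal L(\theta(t'))\le\mathcal L(\theta(t))+M^{O(1)}(\log K)^{-3/2}.$$

*Proof.* The function $\phi$ is linear in $A$, its gradient $\nabla_A\phi$ is $M$-Lipschitz in $V$, and $\|\nabla_A\phi(A,V)\|\le2M\alpha$. Thus (10) gives $\phi(A',V')-\phi(A,V')\ge-h\alpha^2\varepsilon$. By smoothness of the $\ell_i$ and (8), the increase of the loss over one block is at most
$$-\operatorname{avg}_k\big[\phi_k(A_k',V_k')-\phi_k(A_k,V_k)\big]+M^{O(1)}h^2\le h\varepsilon.$$
Sum over the complete blocks between $t$ and $t'$. The at most two incomplete blocks contribute $M^{O(1)}/j_0$. ∎

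**Lemma B.5** (Correlation and growth). *Let $0<\lambda\le1$ and $\tau=h\alpha/R$. Suppose $N_t\le\frac12$ throughout the block. If a neuron satisfies $\psi\ge0$, $\omega\le\lambda$ and $\tau\lesssim M/j$, then*
$$\min\{\psi',\lambda\}\ge\min\{\psi,\lambda\}-O\big(\tau(\lambda\omega+\xi^2)\big)-\tau\varepsilon, \tag{12}$$
$$\log(R'/R)\ge\tau\big(\psi-O(\xi+\omega)-\varepsilon\big). \tag{13}$$

*Proof.* By (7), the residuals are $O(1)$ throughout the block, and $h\le\tau$. Terms of size $M^{O(1)}\tau$ are absorbed into $\varepsilon$. Let $\hat A=A/\alpha$, $\hat V=V/R$ and $v=(V'-V)/(h\alpha)$, so that $\|v\|\lesssim1$. Decompose $v=v_\parallel\hat V+v_\perp$ with $v_\perp\perp\hat V$. Then
$$R'/R=1+\tau v_\parallel+O(\tau^2),\qquad \hat V'=\hat V+\tau v_\perp+O(\tau^2). \tag{14}$$

Let $\widetilde\psi(A,V)=\phi(A,V)/(\|A\|\|V\|)$. Cauchy–Schwarz and (9) give
$$|\widetilde\psi-\psi|\le2\xi,\qquad |v_\parallel-\widetilde\psi|\le O(\omega)+\varepsilon. \tag{15}$$
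Now (13) follows from (14) and (15).

**Change of $V$.** Divide (8) by $\alpha R'$ and use (14) and (15):
$$\begin{aligned}\widetilde\psi(A,V')-\widetilde\psi(A,V)&\ge\tau\|v_\perp\|^2+\tau v_\parallel(v_\parallel-\widetilde\psi)-\tau\varepsilon\\&\ge\tau\|v_\perp\|^2-O\big(\tau\omega(\psi+\xi+\omega)\big)-\tau\varepsilon.\end{aligned}$$
The difference between the two correlations is
$$\psi-\widetilde\psi=\operatorname{avg}_i\hat A^\top(r_i^0-r_i)\,\sigma(\hat V^\top x_i+o_i/R).$$
When $V$ is replaced by $V'$, it changes by at most
$$\xi\big(\|\hat V'-\hat V\|+\bar o\,|1/R'-1/R|\big)\le\tau\xi\|v_\perp\|+O(\tau\xi\omega+\tau^2).$$
Since $\|v_\perp\|^2-\xi\|v_\perp\|\ge-\xi^2/4$, we obtain
$$\psi(A,V')\ge\psi-O\big(\tau(\psi\omega+\xi^2+\omega^2)\big)-\tau\varepsilon. \tag{16}$$

**Change of $A$.** Set $q=\nabla_A\phi(A,V)/R$ and $q'=\operatorname{avg}_ir_i^0\sigma(\hat V'^\top x_i+o_i/R')$. Both have norm $O(1)$, and $\|q'-q\|\le2\xi+O(\tau)$. Let $q_\perp$ be the component of $q$ orthogonal to $A$. By (10), $\hat A'-\hat A=(hR/\alpha)q_\perp+O(h\varepsilon)$. Therefore
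$$\begin{aligned}\psi(A',V')-\psi(A,V')&=(\hat A'-\hat A)^\top q'\\&\ge\frac{hR}\alpha\big(\|q_\perp\|^2-2\xi\|q_\perp\|\big)-h\varepsilon\ \ge\ -\tau(\xi^2+\varepsilon).\end{aligned}$$

Add this to (16). The resulting coefficient $1-O(\tau\omega)$ of $\psi$ is positive, so we may replace $\psi$ by $\min\{\psi,\lambda\}$ in the lower bound. Using $\omega^2\le\lambda\omega$ gives (12). ∎

### B.5 Early stage convergence

We choose absolute constants in this order: $c_0$ small, $c_1$ large, $c_2$ small, and then $c_*$. The implied constants in the next proof do not depend on these choices. Call a neuron *$\lambda$-aligned* if
$$R\ge s,\qquad \omega\le c_0\lambda,\qquad \psi\ge\lambda.$$

**Proposition B.6.** *Let $0<\lambda\le\frac14$ and $0<p\le1$. Set*
$$\Lambda=\log\frac1{p\lambda},\qquad T=\frac{c_1\Lambda}\lambda,\qquad \Delta=\frac{c_2\lambda^2}\Lambda.$$
*Assume the standing hypotheses, and suppose at least $pm$ neurons are $\lambda$-aligned initially. On the event of Lemma B.2, $D_t\ge3\Delta$ for all $T/\eta\le t\le2T/\eta$.*

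*Proof.* By Lemma B.4, it suffices to find $u\le T/\eta$ with $D_u>4\Delta$. Suppose there is none. For small $c_2$, Lemma B.2(b) gives
$$N_t+\eta\sum_{u<t}\xi_u^2\le8\Delta\eta t+K^{-1/4}\le\tfrac12\qquad(t\le T/\eta). \tag{17}$$
Below we use only blocks that end by time $T$. A block index as a subscript denotes the value at the start of that block.

**Step I. The accumulated errors are small.** Define
$$\bar\tau_j=h_j\Big(1+\frac1{\lambda(s+T_j)}\Big).$$
By (3), $\bar\tau_j\le2M/j$. We claim that
$$\sum_j\bar\tau_j\varepsilon_j\le c_0\lambda,\qquad \sum_j\bar\tau_j\xi_j^2\le c_0\lambda. \tag{18}$$

The first sum is at most
$$M^{O(1)}\sum_{j\ge j_0}\frac1{j(\log j)^{3/2}}\le M^{O(1)}(\log K)^{-1/2},$$
which is small enough.

For the second sum, recall that $\xi$ varies by $O(M^2h_j)$ within block $j$. Thus (3) and (17) imply
$$\sum_{l\le j}h_l\xi_l^2\lesssim\Delta T_{j+1}+K^{-1/4}. \tag{19}$$
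Under (17), the residuals and $\operatorname{avg}_k\alpha_k^2$ are $O(1)$. Hence $\sqrt{N_t}\le\sqrt s+O(\eta t)$, and so $\xi_j\le\max_i\|f(x_i)\|\lesssim\sqrt s+T_j$. Since $h_j\le s+T_j$, it follows that
$$\sum_{T_j\le\Delta}\frac{h_j\xi_j^2}{s+T_j}\lesssim s\log(1/s)+\Delta^2\lesssim\Delta.$$
By (19), each range $2^l\Delta<T_j\le2^{l+1}\Delta$ with $l\ge0$ also contributes $O(\Delta)$ to the sum of $h_j\xi_j^2/(s+T_j)$. Therefore
$$\sum_j\bar\tau_j\xi_j^2\lesssim\Delta T+\frac\Delta\lambda\log\frac T\Delta\lesssim c_2\big(c_1+\log(1/c_2)\big)\lambda.$$
This proves (18) for small $c_2$.

**Step II. Aligned neurons stay correlated.** Fix an initially aligned neuron. We prove by induction on $J$ that, for $j_0\le i\le j\le J$,
$$\psi_j\ge\frac\lambda2,\qquad \log\frac{R_j}{R_i}\ge\frac\lambda4\sum_{i\le l<j}\tau_l-1. \tag{20}$$
The case $J=j_0$ is immediate. Assume (20) for $J$, and let $j\le J$. Then $R_j\ge s/3$. Using (7), and comparing the last sum below with an integral,
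$$T_j=\sum_{i<j}\frac{\tau_iR_i}{\alpha_i}\lesssim R_j\sum_{i<j}\tau_i\exp\Big(-\frac\lambda4\sum_{i\le l<j}\tau_l\Big)\le\frac{4R_j}\lambda. \tag{21}$$
Hence $\tau_j\le h_j(1+2/R_j)\lesssim\bar\tau_j$. Also, by (20),
$$\omega_j\le3c_0\lambda\exp\Big(-\frac\lambda4\sum_{l<j}\tau_l\Big),\qquad\text{so}\qquad\sum_{j\le J}\tau_j\omega_j\lesssim c_0.$$

Lemma B.5 thus applies to all blocks $j\le J$. Summing (12) and using (18) gives $\psi_{J+1}\ge\lambda-O(c_0\lambda)\ge\lambda/2$.

In (13), we have $O(\omega_j)+\varepsilon_j\le\lambda/8$ and $O(\xi_j)\le\lambda/8+O(\xi_j^2/\lambda)$. Thus
$$\log(R_{j+1}/R_j)\ge\lambda\tau_j/4-O(\tau_j\xi_j^2/\lambda).$$
By (18), the error terms sum to $O(c_0)\le1$. This proves (20) for $J+1$.

**Step III. Contradiction.** Choose block starts $T_i\in[T/3,T/2]$ and $T_j\in[5T/6,T]$. By (21), $R_i\gtrsim\lambda T\ge c_1$, so $R_i\ge3$ for large $c_1$. Since $\tau_l\ge h_l$, (20) gives $R_j\ge\exp(\lambda T/12)\ge1/p$. This holds for at least $pm$ neurons. Hence $N\ge1/p\ge1$ at time $T_j$, contradicting (17). ∎

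**Proof of Theorem 4.3.** Let $s=\bar\kappa$, let $w^*$ attain $\rho$, and put $q^*=\operatorname{avg}_ir_i^0\sigma(x_i^\top w^*)$. Let $V_k(0)$ be the projection of $W_k(0)$ onto $w^*$, and let $O_k$ be the remainder. Then $A_k(0)$, $V_k(0)$ and $O_k$ are independent.

The variables $W_k(0)^\top w^*$ and $O_k^\top x_i$ are centered Gaussians of variance at most $s^2$. Each exceeds $\sqrt s$ in magnitude with probability at most $2\exp(-1/(2s))$. By the upper bound on $\bar\kappa$, the initial state is $s$-small with probability at least $1-\delta/4$.

For one neuron, consider three independent events.

- $A^\top q^*\ge2\lambda$. This has probability at least $3/32$ by Lemma D.3.
- $\bar o\le2s$. This has probability at least $3/4$ by Markov's inequality applied to $\bar o^2$.
- $W^\top w^*\ge2s/(c_0\lambda)$. This has probability $\exp(-O(\lambda^{-2}))$.

Together they give $R\ge s$, $\omega\le c_0\lambda$ and $\psi\ge2\lambda-\omega\ge\lambda$. Each neuron is therefore aligned with probability at least $2p$, for a number $p=\exp(-\Theta(\lambda^{-2}))$ that depends only on $\lambda$. If $m\ge4p^{-1}\log(4/\delta)$, the Chernoff bound gives at least $pm$ aligned neurons with probability at least $1-\delta/4$.

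Apply Proposition B.6. Here $\Lambda=\Theta(\lambda^{-2})$, so $T=\Theta(\lambda^{-3})$ and $\Delta=\Theta(\lambda^4)$. Since $|\mathcal L(\theta(0))-\mathcal L^0|=O(\sqrt s)\le\Delta$, the loss drops by at least $2\Delta$. ∎

## C Proof details of Theorems 4.4 and 4.5

**Proof of Theorem 4.4.** Take $O_k=W_k(0)$, $V_k(0)=0$ and $s=1/K$. By the Gaussian tail bound, the initial state is $s$-small with probability at least $1-\delta/4$. Work also on the event of Lemma B.2. Convexity and the definition of $\rho$ give
$$D_t\le\operatorname{avg}_i(r_i^0)^\top f(x_i)\le\operatorname{avg}_k\alpha_k(\rho R_k+\sqrt s)\le(\sqrt{N_t}+2)(\rho\sqrt{N_t}+\sqrt s). \tag{22}$$
Let $N^*=\max_{t\le T/\eta}N_t\le M$. Insert (22) into Lemma B.2(b) and use $\rho T\le1/8$:
$$N^*\le2\rho TN^*+4\rho T\sqrt{N^*}+2K^{-1/4}\le\tfrac12N^*+16\rho^2T^2+2K^{-1/4}.$$
Hence $N^*\le32\rho^2T^2+4K^{-1/4}\le1$. Now (22) gives $D_t\lesssim\rho^2T+K^{-1/8}$. Since $|D_0|\lesssim\sqrt s$, the theorem follows. ∎

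**Proof of Theorem 4.5.** Define $\Xi=\operatorname{avg}_ix_i(r_i^0)^\top$ and
$$\Phi(A,v)=\operatorname{avg}_i(A^\top r_i^0)\sigma(v^\top x_i),\qquad g(A,W)=\operatorname{avg}_i(A^\top r_i^0)\,\mathbb I\{W^\top x_i>0\}x_i.$$
Almost surely at initialization,
$$g(-A,W)=-g(A,W),\qquad g(A,W)+g(A,-W)=\Xi A.$$
Also $\Phi(A,v)+\Phi(-A,-v)=v^\top\Xi A$ for every $v$. The values of $\Phi(A,g(A,W))$ at the four pairs $(\pm A,\pm W)$ therefore sum to $\|\Xi A\|^2$.

By Lemma D.3, $\|\Xi A\|^2\ge\mu^2/(4C)\ge8\lambda$ with probability at least $3/16$. This event and the initial distribution are invariant under the four sign changes. Hence
$$\mathbb P\big(\Phi(A,g(A,W))\ge2\lambda\big)\ge3/64.$$
With probability at least $1-\delta/4$, at least a fraction $p=3/128$ of the neurons have this property. Call them good.

We apply Proposition B.6 from iteration $1$, with
$$O_k=W_k(0),\qquad V_k=W_k(1)-W_k(0)=:\eta_0\hat g_k,\qquad s=\lambda\eta_0.$$
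For small $c$, the following hold together with probability at least $1-\delta/4$:
$$\zeta:=\max_{k,i}|O_k^\top x_i|\le c_0\lambda^2\eta_0,\qquad \max_k\|\hat g_k-g(A_k(0),W_k(0))\|\le\lambda/2.$$
The first bound is the Gaussian tail bound. The second follows from $\|r_i(0)-r_i^0\|\le\zeta$ and, for SGD, from Lemma D.1 applied to the first batch.

On this event, $\|V_k\|\le2\eta_0\le\sqrt s$ and $\|A_k(1)-A_k(0)\|\le2\eta_0\zeta$. So the state at iteration $1$ is $s$-small. The condition $K\eta\le s\le1/K$ holds by assumption.

For a good neuron,
$$3\lambda/2\le\Phi(A(0),\hat g)\le\|\hat g\|\le1+\lambda/2.$$
Since $\lambda\le1/32$, this gives $R\ge s$, $\omega\le c_0\lambda$ and $\psi\ge1.4\lambda-c_0\lambda-O(\eta_0\zeta)\ge\lambda$. Every good neuron is thus aligned.

Proposition B.6 now applies with $\Lambda=\Theta(\log(1/\lambda))$. Since $|\mathcal L(\theta(0))-\mathcal L^0|=O(\zeta)\le\Delta$, the theorem follows. ∎

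## D Some Basic Inequalities

**Lemma D.1** ([24, Theorem 3.5]). *Let $S_0=0,S_1,\dots,S_L$ be a martingale in a Euclidean space with increments of norm at most $b$. For $x>0$,*
$$\mathbb P\Big(\max_u\|S_u\|\ge x\Big)\le2\exp\big(-x^2/(2Lb^2)\big).$$

**Lemma D.2** ([25, Theorem 2.1.5]). *If $\ell$ is convex with a $1$-Lipschitz gradient, then*
$$\ell(z')\ge\ell(z)+\nabla\ell(z)^\top(z'-z)+\tfrac12\|\nabla\ell(z')-\nabla\ell(z)\|^2.$$

**Lemma D.3.** *If $A$ is uniform on $\mathbb S^{C-1}$ and $\|u\|=1$, then $\mathbb P(|A^\top u|\ge1/(2\sqrt C))\ge3/16$. Each one-sided event has probability at least $3/32$.*

*Proof.* The variable $X=(A^\top u)^2$ has $\mathbb EX=1/C$ and $\mathbb EX^2=3/(C(C+2))$. The Paley–Zygmund inequality gives $\mathbb P(X\ge\mathbb EX/4)\ge3/16$. The one-sided bound follows by symmetry. ∎
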